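\documentclass[12pt]{article}
\usepackage[vmargin=2.5cm,hmargin=2.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
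\newcommand{\gr}{\operatorname{gr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\CF}[1]{\textup{(F$_{#1}$)}}
\newcommand{\CS}[1]{\textup{(F$_{#1}^{*}$)}}

\begin{document}

\title{Matrix-valued indefinite stochastic Riccati equations\\
and zero-sum stochastic linear-quadratic differential games\\
with robustly finite values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum stochastic linear-quadratic differential games with a multidimensional state, unconstrained controls and bounded random coefficients. Suppose that one player's Elliott--Kalton value, at one initial state, stays finite when the control weight is shifted by small multiples of the identity. Without any convexity or concavity assumption, we prove that the matrix-valued indefinite stochastic Riccati equation (SRE) then has a unique stabilizing solution, which represents that value at every initial state. The hypothesis is also necessary if these conclusions are to survive small perturbations of the coefficients. A formally stronger hypothesis, in which the player secures his bound with finitely many revisions of his control, is equivalent to the existence of a stabilizing solution with sign and piecewise convexity properties. It yields an admissible optimal feedback strategy. The results cover non-Markovian regime switching and contain the unconstrained scalar theorem of Zhang and Xu. Finally, we show that the value can be $-\infty$ although the SRE has a stabilizing solution generating a closed-loop saddle point.
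\end{abstract}

\section{Introduction}

In a zero-sum differential game, two players steer the same system and one of them pays what the other receives. The subject began with Isaacs \cite{Isaacs}. Friedman \cite{Friedman} defined values by letting the players move in turn along a time grid, and Elliott and Kalton \cite{EK} did so by letting a nonanticipative strategy answer a control. The second formulation was carried over to stochastic systems by Fleming and Souganidis \cite{FS} and by Buckdahn and Li \cite{BL}.

Linear-quadratic (LQ) games with deterministic coefficients lead to an ordinary Riccati equation. Bernhard \cite{Bernhard} and Sun and Yong \cite{SY} used it to characterize closed-loop saddle points, and Yu \cite{Yu} used it to construct optimal control-strategy pairs. Sun \cite{Sun} proved its solvability when the payoff is uniformly concave in the maximizer's control and uniformly convex in the minimizer's. He also showed that this \emph{uniform convexity-concavity} (UCC) condition is not necessary. Sun, Wang and Wen \cite{SWW} relaxed it for one of the two players. For Markovian regime switching, see Wu, Li and Zhang \cite{WLZ}.

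With random coefficients, the Riccati equation is a backward stochastic differential equation (BSDE) of quadratic growth, called a stochastic Riccati equation (SRE). For one controller, it was solved by Tang \cite{Tang} with definite weights and by Sun, Xiong and Yong \cite{SXY} under uniform convexity. Regime switching is treated in \cite{HSX,WLXZ}, and jumps in \cite{DWXZ}.

Less is known for games, where the quadratic term of the SRE has no sign. The closest work is that of Zhang and Xu \cite{ZX}. They solved the SRE and the game under non-Markovian regime switching, for a scalar state, nondegenerate controlled diffusion, and control weights above an explicit threshold. They left open the matrix-valued case and a proof of uniqueness that does not pass through the value of the game. Tang, Li and Xiong \cite{TLX} have since studied a scalar state with jumps and cone constraints. They obtain open-loop saddle points under UCC and solve the Riccati system under further structural conditions. Both existence proofs rest on comparison theorems for systems of scalar BSDEs.

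In this paper, the state has any dimension, the filtration is arbitrary, the coefficients are bounded and the controls are unconstrained. We replace the conditions on the weights by \emph{robust finiteness}: one player's value at one initial state is finite when the control weight $R$ is replaced by $R\pm\eps I$, for some $\eps>0$. Our results are as follows.
\begin{enumerate}[(1)]
\item Robust finiteness implies that the SRE has a unique stabilizing solution (Theorem \ref{thm:exist}). This solution has the expected signs and represents the value. No weaker hypothesis gives these conclusions for all nearby coefficients (Theorem \ref{thm:value}).
\item Suppose that, in addition, the player can secure his bound by revising his control finitely many times. This holds if and only if the SRE has a stabilizing solution with those signs which is piecewise convex. The feedback strategy is then admissible and optimal (Theorem \ref{thm:pair}).
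\item The unconstrained results of \cite{ZX} follow, without their nondegeneracy assumption and with a threshold that does not depend on the Markov chain (Corollary \ref{cor:ZX}). The uniqueness proof uses neither values nor strategies.
\item The hypotheses of (1) and (2) follow from UCC, but they also hold for games that are neither convex for one player nor concave for the other (Section \ref{sec:ex1}). Piecewise convexity cannot be omitted in (2): the value may be $-\infty$ although the SRE produces a closed-loop saddle point (Section \ref{sec:ex2}).
\end{enumerate}

The main difficulty is that a finite value supplies only a nonlinear strategy, with no continuity or growth bound, and only from time zero. We add to this strategy a large fixed control whose sign is chosen from the observed state. This shows that the Hessian of the payoff has a spectral gap at every stopping time. Similar modifications of the strategy determine the signs.

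Several tools come from earlier work. The operator description of the payoff follows Mou and Yong \cite{MY} and \cite{SXY}. The formula $P=\bY\bX^{-1}$ is the method of \cite{Tang,SXY}, although here $\bX$ must be inverted without convexity. Our estimate for this is a matrix relative of the scalar fact that a reverse H\"older inequality implies the BMO property \cite{Kazamaki}; see Jackson \cite{Jackson} for matrix reverse H\"older inequalities. Uniqueness among solutions with admissible feedback appears, for one controller, in \cite{DWXZ}. Strategies with finitely many revisions go back to \cite{Friedman} and to the delay strategies of \cite{BCR}.

Section \ref{sec:PF} formulates the game and Section \ref{sec:sol} solves it. Section \ref{sec:RS} treats regime switching and inhomogeneous systems. Section \ref{sec:ex} contains the examples, and Section \ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:PF}

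Fix $T>0$, a filtered probability space $(\Omega,\F,\mathbb F,\mathbb P)$ satisfying the usual conditions, and a $d$-dimensional $\mathbb F$-Brownian motion $W$. The filtration may be larger than the Brownian filtration $\mathbb F^W$. Stopping times take values in $[0,T]$, and $\E_\tau=\E[\,\cdot\,|\F_\tau]$. Relations between processes hold almost everywhere for $\mu=\mathrm dt\otimes\mathrm d\mathbb P$. A repeated index $j$ is summed over $1,\dots,d$. The letter $c$ denotes positive constants that may change from line to line.

The state $X\in\R^n$ and the payoff are given by
\begin{gather}
\dd X=(AX+Bu)\dd t+(C_jX+D_ju)\dd W_j,\qquad X(0)=x,\label{state}\\
J(x;u)=\E\Big[\int_0^T\ell(X,u)\dd t+X(T)^\top GX(T)\Big],\label{payoff}
\end{gather}
where $\ell(X,u)=X^\top KX+2u^\top SX+u^\top Ru$ and $u=(u_1,u_2)\in\R^{m_1}\times\R^{m_2}$. Matrices are split into blocks accordingly. The coefficients $A,B,C_j,D_j,K,S,R$ are bounded and progressively measurable, $G$ is bounded and $\F_T$-measurable, and $K,R,G$ are symmetric. Player 1 maximizes $J$ and Player 2 minimizes it.

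Let $\U_k=L^2_{\mathbb F}(0,T;\R^{m_k})$ and $\U=\U_1\times\U_2$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The subspaces of controls vanishing on $[0,\tau]$ are $\U_k^\tau$ and $\U^\tau$. We write $X^u$ for the state with $x=0$. A progressive process $f$ belongs to $\BMO$ if $\E_\tau\int_\tau^T|f|^2\dd t\le c$ for all stopping times $\tau$. We use three standard facts.
\begin{enumerate}[(a)]
\item A linear SDE whose coefficients are almost surely square integrable in time has a unique continuous solution, and its fundamental matrix is invertible at all times \cite[Chapter V]{Protter}. For \eqref{state}, $\E\sup_t|X|^2\le c(|x|^2+\|u\|^2)$.
\item A linear BSDE with bounded coefficients and square integrable data has a unique square integrable solution, bounded in norm by a multiple of the data. In a general filtration, the solution includes a martingale orthogonal to $W$ \cite[Section 5]{EPQ}.
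\item If $f\in\BMO$ and $X$ is continuous and adapted, then
\begin{equation}\label{bmo}
\E\int_0^T|f|^2|X|^2\dd t\le c\,\E\sup_t|X|^2 .
\end{equation}
Indeed, apply the BMO bound at the first time $|X|^2>r$ and integrate over $r>0$.
\end{enumerate}

Our strategies and values are those of \cite{BL,Yu,ZX}.

\begin{definition}
A map between spaces of controls is \emph{nonanticipative} if, for every stopping time $\tau$, arguments that agree on $[0,\tau]$ have images that agree on $[0,\tau]$. A \emph{strategy} for Player 2 is a nonanticipative map $\beta:\U_1\to\U_2$. Its \emph{plays} are the elements of $\gr\beta=\{(u_1,\beta(u_1)):u_1\in\U_1\}$. Strategies for Player 1 are defined symmetrically, and $\mathcal A_k$ is the set of strategies of Player $k$.
\end{definition}

\begin{definition}
A \emph{grid} is a finite sequence of stopping times $0=\tau_0\le\dots\le\tau_N=T$. A map $\psi:\U_2\to\U_1$ is a \emph{step strategy} if there is a grid such that, for $k=1,\dots,N$, arguments that agree on $[0,\tau_{k-1}]$ have images that agree on $[0,\tau_k]$.
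\end{definition}

Replacing $R$ by $R+\lambda I$ gives the payoff $J^\lambda(x;u)=J(x;u)+\lambda\|u\|^2$. Set
\begin{gather*}
V_1^\lambda(x)=\inf_{\beta\in\mathcal A_2}\sup_{u\in\gr\beta}J^\lambda(x;u),\qquad
V_2^\lambda(x)=\sup_{\beta\in\mathcal A_1}\inf_{u\in\gr\beta}J^\lambda(x;u),\\
\underline V_1^\lambda(x)=\sup_{\psi\ \mathrm{step}}\ \inf_{u_2\in\U_2}J^\lambda(x;\psi(u_2),u_2).
\end{gather*}
\emph{Player $k$'s value} is $V_k=V_k^0$. We consider two conditions, the first of which is robust finiteness.
\begin{itemize}
\item[\CF1] There are $x\in\R^n$ and $\eps>0$ with $V_1^{-\eps}(x)>-\infty$ and $V_1^{\eps}(x)<\infty$.
\item[\CS1] There are $x\in\R^n$ and $\eps>0$ with $\underline V_1^{-\eps}(x)>-\infty$ and $V_1^{\eps}(x)<\infty$.
\end{itemize}
Conditions \CF2 and \CS2 are the same conditions for the mirror game, in which $J$ is replaced by $-J$ and the players are exchanged. Every statement about Player 1 has a mirror version.

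\begin{remark}\label{rem:ucc}
UCC means that $J(0;u_1,0)\le-\delta\|u_1\|^2$ and $J(0;0,u_2)\ge\delta\|u_2\|^2$ for some $\delta>0$. In that case the strategies that are identically zero verify \CS1 and \CS2.
\end{remark}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item A step strategy of Player 1 and a strategy of Player 2 have a common play. Hence $\underline V_1^\lambda\le V_1^\lambda$, and \CS1 implies \CF1.
\item If either condition holds at one $x$, it holds at every $x$. Both conditions persist under small $L^\infty$ perturbations of the coefficients.
\item Under \CF1, $V_1(0)=0$, and there are $\eps>0$ and $\beta\in\mathcal A_2$ such that
\begin{align}
J(0;p)+\eps\|p\|^2&\le1\quad\text{for all }p\in\gr\beta,\label{up}\\
\sup_{u\in\gr\gamma}J^{-\eps}(0;u)&\ge0\quad\text{for all }\gamma\in\mathcal A_2.\label{low}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $u_1^0=0$ and $u_1^{k+1}=\psi(\beta(u_1^k))$. By induction, $u_1^{k+1}=u_1^k$ on $[0,\tau_k]$. Thus $(u_1^N,\beta(u_1^N))$ is a common play.

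(b) Let $\eta>0$. A change of $x$ changes $J$ by at most $\eta\|u\|^2+c_\eta$. A sufficiently small perturbation of the coefficients changes $J(0;u)$ by at most $\eta\|u\|^2$. Both errors are absorbed by decreasing $\eps$.

(c) By (b) and monotonicity, $V_1^\lambda(0)$ is finite for small $|\lambda|$. For $\rho>0$, the \emph{dilation} $\rho\gamma(\cdot/\rho)$ of a strategy $\gamma$ is a strategy with graph $\rho\gr\gamma$. Hence $V_1^\lambda(0)=\rho^2V_1^\lambda(0)$, and these finite values are zero.
\end{proof}

Whenever \CF1 is assumed, $\eps$ and $\beta$ are fixed as in \eqref{up}--\eqref{low}.

\section{Solution to the LQ game \eqref{state}--\eqref{payoff}}\label{sec:sol}

For symmetric matrices $P$ and $\Lambda=(\Lambda_1,\dots,\Lambda_d)$, write
\begin{gather*}
\mathcal L=K+PA+A^\top P+C_j^\top PC_j+\Lambda_jC_j+C_j^\top\Lambda_j,\\
\hR=R+D_j^\top PD_j,\qquad \hC=B^\top P+D_j^\top(PC_j+\Lambda_j)+S,\qquad \hR[v]=v^\top\hR v.
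\end{gather*}
The SRE of the game is
\begin{equation}\label{sre}
\dd P=-\big(\mathcal L-\hC^\top\hR^{-1}\hC\big)\dd t+\Lambda_j\dd W_j+\dd M,\qquad P(T)=G.
\end{equation}

\begin{definition}
A \emph{solution} of \eqref{sre} is a triple $(P,\Lambda,M)$ satisfying the equation, where $P$ is symmetric, adapted, c\`adl\`ag and bounded, $\hR^{-1}$ exists and is bounded, $\Lambda\in\BMO$, and $M$ is a local martingale with $M(0)=0$ and $[M,W]=0$. Its \emph{gain} is $\Theta=-\hR^{-1}\hC\in\BMO$. The solution is \emph{stabilizing} if, for $x=0$ and every $v\in\U$, the feedback $u=\Theta X+v$ in \eqref{state} produces a control $u\in\U$.
\end{definition}

By \eqref{bmo},
\[
\cT u=u-\Theta X^u
\]
defines a bounded nonanticipative linear operator on $\U$. The solution is stabilizing exactly when $\cT$ is onto. In that case, uniqueness for linear SDEs shows that $\cT$ is injective with a nonanticipative inverse. The inverse is bounded by the open mapping theorem.

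Let $\tau\le\theta$ be stopping times and $\xi\in L^2(\F_\tau)$. Let $X$ be the state starting from $(\tau,\xi)$ under $u\in\U^\tau$. It\^o's formula gives
\begin{equation}\label{square}
\E\Big[\int_\tau^\theta\ell(X,u)\dd t+(X^\top PX)(\theta)\Big]
=\E\Big[\xi^\top P(\tau)\xi+\int_\tau^\theta\hR[u-\Theta X]\dd t\Big].
\end{equation}
The localization is removed by dominated convergence, using \eqref{bmo} and $\E\sup_t|X|^2<\infty$. This computation does not need $\hR^{-1}$. It needs only that $P$ is bounded with drift $-(\mathcal L+\hC^\top\Theta)$, where $\Theta\in\BMO$ and $\hR\Theta+\hC=0$.

For a stabilizing solution, the feedback $u=\Theta X$ from $(\tau,\xi)$ produces a control $\bar u^{\tau,\xi}\in\U^\tau$. Indeed, $\bar u^{\tau,\xi}=\cT^{-1}(\one_{(\tau,T]}\Theta X')$, where $X'$ is the uncontrolled state from $(\tau,\xi)$.

\subsection{Solvability of the SRE}

\begin{lemma}\label{lem:unique}
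The SRE \eqref{sre} has at most one stabilizing solution.
\end{lemma}

\begin{proof}
Let $P,P'$ be stabilizing, and let $u,u'$ be their feedback controls from $(t,\xi)$. Evaluate the symmetric bilinear form of the payoff on $[t,T]$ at $(\xi,u)$ and $(\xi,u')$. Since $u-\Theta X=0$, polarizing \eqref{square} shows that the result is $\E[\xi^\top P(t)\xi]$. For the same reason it is $\E[\xi^\top P'(t)\xi]$. Hence $P=P'$, and the martingale parts agree too.
\end{proof}

For $\xi\in L^2(\F_\tau)$ and $u\in\U^\tau$, with state $X$, consider on $[\tau,T]$ the adjoint equation
\[
\dd Y=-(A^\top Y+C_j^\top Z_j+KX+S^\top u)\dd t+Z_j\dd W_j+\dd L,\qquad Y(T)=GX(T),
\]
where $L$ is a martingale orthogonal to $W$. Put
\[
g=\one_{(\tau,T]}(B^\top Y+D_j^\top Z_j+SX+Ru).
\]
By It\^o's formula, the symmetric bilinear form of the payoff on $[\tau,T]$, evaluated at $(\xi,u)$ and $(\xi',u')$, equals
\begin{equation}\label{dual}
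\E[Y(\tau)^\top\xi']+\langle g,u'\rangle .
\end{equation}
For $\xi=0$, write $g=\cH_\tau u$. Then $\cH_\tau$ is a bounded self-adjoint operator on $\U^\tau$. All these linear maps commute with multiplication by bounded $\F_\tau$-measurable scalars.

We shall modify $\beta$ as follows. If $u_1\mapsto w=w(u_1)\in\U$ is nonanticipative, then
\begin{equation}\label{add}
\gamma(u_1)=\beta(u_1-w_1)+w_2
\end{equation}
is a strategy. Its play against $u_1$ is $p+w$ with $p\in\gr\beta$. If $w_1=0$ on $[0,\tau]$, then $p=(u_1,\beta(u_1))$ on $[0,\tau]$.

\begin{lemma}[Spectral gap]\label{lem:gap}
Under \CF1, $\cH_\tau$ is invertible and $\|\cH_\tau^{-1}\|\le1/\eps$ for every stopping time $\tau$.
\end{lemma}

\begin{proof}
Fix $w\in\U^\tau$ and $\rho>0$. Let $Y$ be the adjoint process for $\xi=0$ and the control $w$. Given $u_1$, put $\zeta=-1$ where $Y(\tau)^\top X^{(u_1,\beta(u_1))}(\tau)>0$, and $\zeta=1$ elsewhere. The map $u_1\mapsto\rho\zeta w$ is nonanticipative, since $w$ vanishes until $\zeta$ is known. Use it in \eqref{add}.

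Each play of the resulting strategy has the form $p+\rho\zeta w$, where $p\in\gr\beta$ and $\zeta Y(\tau)^\top X^p(\tau)\le0$. By \eqref{up} and \eqref{dual},
\begin{align*}
J^{-\eps}(0;p+\rho\zeta w)
&\le1-2\eps\|p\|^2+2\rho\|p\|\,\|(\cH_\tau-\eps)w\|+\rho^2\langle(\cH_\tau-\eps)w,w\rangle\\
&\le1+\frac{\rho^2}{2\eps}\big(\|\cH_\tau w\|^2-\eps^2\|w\|^2\big).
\end{align*}
The second line is the maximum of the first over $\|p\|$. By \eqref{low} it is nonnegative for every $\rho$, so $\|\cH_\tau w\|\ge\eps\|w\|$. Self-adjointness completes the proof.
\end{proof}

Under \CF1, for each $(\tau,\xi)$ there is therefore exactly one $u\in\U^\tau$ with $g=0$, and $\|u\|^2\le c\E|\xi|^2$. We call $(X,Y,Z,u)$ the \emph{stationary solution} from $(\tau,\xi)$. Its restriction to a later interval is again stationary. Applying the $L^2$ estimates to $\xi\one_E$ with $E\in\F_\tau$ gives, uniformly in $\tau$,
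\begin{equation}\label{cond}
|Y(\tau)|\le c|\xi|,\qquad
c^{-1}|\xi|^2\le\E_\tau\Big[|X(T)|^2+\int_\tau^T(|X|^2+|u|^2+|Z|^2)\dd t\Big]\le c|\xi|^2 .
\end{equation}
The lower bound comes from $\xi=\E_\tau[X(T)-\int_\tau^T(AX+Bu)\dd t]$.

Let $\bX,\bY,\bZ_j,\bU$ be the matrices whose columns are the stationary solutions starting at time $0$ from the standard basis of $\R^n$.

\begin{lemma}\label{lem:flow}
Under \CF1, almost surely $\bX(t)$ is invertible for all $t\in[0,T]$. Moreover, $\bY\bX^{-1}$ is bounded, and $\Theta:=\bU\bX^{-1}$ and $\Xi_j:=\bZ_j\bX^{-1}$ belong to $\BMO$.
\end{lemma}

\begin{proof}
Take a c\`adl\`ag version of
\[
H(t)=\E_t\Big[\bX(T)^\top\bX(T)+\int_t^T(\bX^\top\bX+\bU^\top\bU+\bZ_j^\top\bZ_j)\dd s\Big].
\]
Apply \eqref{cond} with $\xi=\bX(t)y$, $y\in\R^n$. By right continuity, almost surely for all $t$ and $y$,
\begin{equation}\label{H}
|\bY y|\le c|\bX y|,\qquad c^{-1}\bX^\top\bX\le H\le c\,\bX^\top\bX .
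\end{equation}
The left limits obey the same bounds, since $\bX$ is continuous.

For $k\ge2$, let $\theta_k=\inf\{t:\det\bX(t)\le1/k\}\wedge T$. On $[0,\theta_k]$, the matrix $\Sigma=\bX H^{-1}\bX^\top$ satisfies $c^{-1}I\le\Sigma\le cI$. The function
\[
(X,H)\longmapsto\tr(XH^{-1}X^\top)=\sup_{\Gamma\in\R^{n\times n}}\tr(2\Gamma X^\top-\Gamma H\Gamma^\top)
\]
is smooth and jointly convex on $\{H>0\}$. In It\^o's formula for $\tr\Sigma$, the second-order terms and the jump corrections are thus nonnegative. It follows that, on $[0,\theta_k]$, the process $\tr\Sigma-\int_0^\cdot\phi\dd t$ is a local martingale plus an increasing process, where
\[
\phi=2\tr[\Sigma(A+B\Theta)]+\tr[\Sigma^2(I+\Theta^\top\Theta+\Xi_j^\top\Xi_j)]
\ge c^{-1}(|\Theta|^2+|\Xi|^2)-c .
\]
Since $\tr\Sigma$ is bounded, localization and monotone convergence give
\begin{equation}\label{bmoest}
\E_\tau\int_{\tau\wedge\theta_k}^{\theta_k}(|\Theta|^2+|\Xi|^2)\dd t\le c
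\end{equation}
for all $\tau$ and $k$.

Extend $\Theta$ by zero outside $\bigcup_k[0,\theta_k]$. It is square integrable by \eqref{bmoest}. The fundamental matrix of the linear SDE with coefficients $A+B\Theta$ and $C_j+D_j\Theta$ is continuous and invertible on $[0,T]$, so its determinant has a positive minimum on each path. It coincides with $\bX$ on every $[0,\theta_k]$. Hence almost surely $\theta_k=T$ for large $k$, and $\bX$ is invertible on $[0,T]$. Now \eqref{H} and \eqref{bmoest} give the remaining claims.
\end{proof}

\begin{theorem}[Solvability of \eqref{sre}]\label{thm:exist}
Under \CF1 or \CF2, the SRE \eqref{sre} has a unique stabilizing solution.
\end{theorem}

\begin{proof}
The mirror game changes $P$ into $-P$ and leaves the feedback unchanged, so we may assume \CF1. Uniqueness is Lemma \ref{lem:unique}.

\textbf{Step 1.} Set $P=\bY\bX^{-1}$. It is a bounded semimartingale with $P(T)=G$. The symmetry of the form \eqref{dual}, used with initial states $\one_E\bX(t)y$ and $\bX(t)y'$ for $E\in\F_t$, shows that $\bX^\top\bY$ is symmetric. Hence so is $P$.

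By It\^o's formula, $\dd P=-f\dd t+\Lambda_j\dd W_j+\dd M$ for some $f$ and $\Lambda$, where $M$ is a local martingale orthogonal to $W$. Each $\Lambda_j$ is symmetric because $P$ is. Comparing the differentials of $\bY$ and $P\bX$ gives
\[
\Lambda_j=\Xi_j-P(C_j+D_j\Theta)\in\BMO,\qquad f=\mathcal L+\hC^\top\Theta .
\]
The equation $g=0$ becomes $\hR\Theta+\hC=0$. Thus \eqref{square} holds, and
\begin{equation}\label{fact}
\cH_0=\cT^*\hR\,\cT .
\end{equation}

\textbf{Step 2.} By Lemma \ref{lem:gap} and \eqref{fact}, $\eps\|u\|\le c\|\cT u\|$. So $\cT$ is injective and has closed range.

Given $v\in\U$, solve \eqref{state} with $x=0$ and $u=\Theta X+v$. Let $\theta_k=\inf\{t:|X(t)|\ge k\}\wedge T$ and $y_k=\bX(\theta_k)^{-1}X(\theta_k)$, and put
\[
u^k=\one_{[0,\theta_k]}u+\one_{(\theta_k,T]}\bU y_k .
\]
The first term belongs to $\U$. For the second, apply \eqref{cond} to $\xi=X(\theta_k)\one_{\{|y_k|\le r\}}$ and let $r\to\infty$. Thus $u^k\in\U$, and $\cT u^k=\one_{[0,\theta_k]}v\to v$ in $\U$. Hence $\cT$ is onto.

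By \eqref{fact}, multiplication by $\hR$ is now an invertible operator on $\U$. Therefore the matrix $\hR^{-1}$ exists and is bounded, and $\Theta=-\hR^{-1}\hC$. So $(P,\Lambda,M)$ is a stabilizing solution.
\end{proof}

\subsection{The value and the sign conditions}

Let $P$ be a stabilizing solution. When $\hR_{22}$ is invertible, put $\tR_{11}=\hR_{11}-\hR_{12}\hR_{22}^{-1}\hR_{21}$. Then
\begin{equation}\label{schur}
\hR[v]=v_1^\top\tR_{11}v_1+\tilde v_2^\top\hR_{22}\tilde v_2,\qquad
\tilde v_2=v_2+\hR_{22}^{-1}\hR_{21}v_1 .
\end{equation}
The \emph{sign conditions} for Player 1's value are
\begin{equation}\label{sign}
\hR_{22}\ge\delta I,\qquad\tR_{11}\le-\delta I\qquad\text{for some }\delta>0 .
\end{equation}

To derive them, we split the game at a stopping time $\tau$. For $u\in\U$, set
\[
Q_\tau(u)=\E\int_0^\tau\hR[\cT u]\dd t,\qquad
u^{[\tau]}=\one_{(\tau,T]}u-\bar u^{\tau,X^u(\tau)}\in\U^\tau .
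\]
By \eqref{square}, $Q_\tau$ is the payoff of the game stopped at $\tau$ with terminal weight $P(\tau)$. Since $\cT u^{[\tau]}=\one_{(\tau,T]}\cT u$,
\begin{equation}\label{split}
J(0;u)=Q_\tau(u)+J(0;u^{[\tau]}).
\end{equation}

A \emph{$\tau$-strategy} is a nonanticipative map $\gamma:\U_1^\tau\to\U_2^\tau$. Player 2 \emph{switches to $\gamma$ at $\tau$} if, after $\tau$, he chooses $u_2$ so that $u^{[\tau]}\in\gr\gamma$. This rule is nonanticipative, because $X^u(\tau)$ is known at time $\tau$. Conversely, fix $u_1$ and consider the plays $p$ of $\beta$ with $p_1=u_1$ on $[0,\tau]$. They all agree on $[0,\tau]$, and their tails $p^{[\tau]}$ form the graph of a $\tau$-strategy, denoted by $\beta^{\tau,u_1}$.

The next lemma says that $\beta$ cannot rely on later gains to make up for earlier losses.

\begin{lemma}\label{lem:credit}
Under \CF1, $Q_\tau(p)\le1$ for every $p\in\gr\beta$ and every stopping time $\tau$.
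\end{lemma}

\begin{proof}
For a $\tau$-strategy $\gamma$, let
\[
\nu(\gamma)=\operatorname*{ess\,sup}_{w\in\gr\gamma}\E_\tau\int_\tau^T\hR[\cT w]\dd t .
\]
If two arguments of $\gamma$ agree on an event $E\in\F_\tau$, so do their images; use the stopping time $T\one_E+\tau\one_{E^c}$. Hence $\gr\gamma$ is stable under pasting along $\F_\tau$-events. The family above is therefore directed upwards, and $\E\nu(\gamma)=\sup_{\gr\gamma}J(0;\cdot)$. Writing $\nu^{u_1}=\nu(\beta^{\tau,u_1})$, we get from \eqref{up} and \eqref{split} that
\begin{equation}\label{dpp}
Q_\tau(u_1,\beta(u_1))+\E\nu^{u_1}\le1\qquad\text{for all }u_1\in\U_1 .
\end{equation}
In particular, $\nu^{u_1}$ is integrable.

Suppose that the lemma fails. By \eqref{dpp}, some $\tau$-strategy $\gamma_0$ has $\E\nu(\gamma_0)<0$. Choose $\delta>0$ such that $E=\{\nu(\gamma_0)\le-\delta\}$ has positive probability, and fix $\rho>0$. Let Player 2 follow $\beta$ until $\tau$ and then switch to
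\begin{itemize}
\item $\beta^{\tau,u_1}$ on $E^c$;
\item the dilation of $\beta^{\tau,u_1}$ by $\sqrt2$ on $E\cap\{\nu^{u_1}<-\rho\}$;
\item the dilation of $\gamma_0$ by $\sqrt{2\rho/\delta}$ on $E\cap\{\nu^{u_1}\ge-\rho\}$.
\end{itemize}
Each of the three responses is square integrable. If $u_1=u_1'$ on $[0,\sigma]$, then $\beta^{\tau,u_1}=\beta^{\tau,u_1'}$ and $\nu^{u_1}=\nu^{u_1'}$ on $\{\sigma\ge\tau\}$. So the rule is a strategy.

In each case the conditional payoff of the tail is at most $\nu^{u_1}-\rho\one_E$. By \eqref{split} and \eqref{dpp}, every play has payoff at most $1-\rho\mathbb P(E)$. For large $\rho$, this contradicts \eqref{low}.
\end{proof}

For $\kappa\in(0,1]$, call a stochastic interval $\cI=(\theta,\theta']$ a \emph{$\kappa$-window} if $\int_\theta^{\theta'}|\Theta|^2\dd t\le\kappa$. For $w\in\U$ supported on such a window,
\begin{equation}\label{window}
\|\one_\cI(\cT w-w)\|\le c\sqrt\kappa\,\|w\|,
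\end{equation}
with $c$ independent of $\kappa$ and $\cI$. Countably many $\kappa$-windows cover $(0,T]\times\Omega$. Hence every progressive set of positive measure meets one of them in a set of positive measure.

\begin{theorem}[Representation of the value]\label{thm:value}
Under \CF1, the stabilizing solution satisfies \eqref{sign}, and
\begin{equation}\label{value}
V_1(x)=\E[x^\top P(0)x]=J(x;\bar u^{0,x})\qquad\text{for all }x\in\R^n .
\end{equation}
Moreover, \CF1 holds if and only if, for all coefficients in some $L^\infty$-neighbourhood of the given ones, \eqref{sre} has a stabilizing solution satisfying \eqref{value}.
\end{theorem}

\begin{proof}
\textbf{Step 1: the value.} By \eqref{square}, $J(x;\bar u^{0,x}+w)=\E[x^\top P(0)x]+J(0;w)$. Translation by $\bar u^{0,x}$ permutes the graphs of strategies. Since $V_1(0)=0$, \eqref{value} follows. In the last assertion, ``only if'' now follows from Lemma \ref{lem:basic}(b). For ``if'', apply \eqref{value} to $R\pm\eps I$.

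\textbf{Step 2: $\hR_{22}\ge\eps I$.} Otherwise there are $\delta>0$ and a constant unit vector $e=(0,e_2)$ such that $E=\{\hR[e]\le\eps-\delta\}$ has positive measure. Choose a $\kappa$-window $\cI=(\theta,\theta']$ with $\mu(E\cap\cI)>0$.

Given $u_1$, let $\bar p=(u_1,\beta(u_1))$. Define a process $\zeta$ to be $-1$ where $e^\top(\hR\cT\bar p-\eps\bar p)>0$, and $1$ elsewhere. Put
\[
w^0=\rho\zeta e\one_{E\cap\cI},\qquad w=w^0+\bar u^{\theta',X^{w^0}(\theta')}.
\]
The map $u_1\mapsto w$ is nonanticipative, and $w_1=0$ on $[0,\theta']$. So the play of the strategy \eqref{add} is $u=p+w$, with $p\in\gr\beta$ and $p=\bar p$ on $[0,\theta']$.

The process $\cT w$ is supported on $\cI$, and $\|\cT w-w^0\|\le c\sqrt\kappa\|w^0\|$ by \eqref{window}. Also $\|u\|^2\ge\|\one_\cI u\|^2\ge2\langle p,w^0\rangle+\|w^0\|^2$. Using $J(0;u)=\langle\hR\cT u,\cT u\rangle$ and \eqref{up}, we obtain
\begin{align*}
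J^{-\eps}(0;u)&\le1-\eps\|p\|^2+2\langle\hR\cT p-\eps p,w^0\rangle+\langle(\hR-\eps)w^0,w^0\rangle\\
&\qquad+c\sqrt\kappa\,(\|p\|+\|w^0\|)\|w^0\|\\
&\le1-(\delta-c\sqrt\kappa)\,\rho^2\mu(E\cap\cI).
\end{align*}
Here the cross term is nonpositive by the choice of $\zeta$, and $c$ does not depend on $\kappa$, $\rho$ or $u_1$. Taking $\kappa$ small and then $\rho$ large contradicts \eqref{low}.

\textbf{Step 3: $\tR_{11}\le-\delta I$.} The upper left block of $\hR^{-1}$ is $\tR_{11}^{-1}$, so the latter is bounded. It is thus enough to prove $\tR_{11}\le0$.

Otherwise there are $\delta>0$ and a constant unit vector $e_1$ such that $E=\{e_1^\top\tR_{11}e_1\ge\delta\}$ has positive measure. By \eqref{schur} and Step 2, there is $\delta'>0$ such that $\hR[w]\ge\delta'|w|^2$ whenever $w_1$ is a multiple of $e_1\one_E$. Choose a $\kappa$-window $\cI=(\theta,\theta']$ with $\mu(E\cap\cI)>0$.

Let $p$ be the play of $\beta$ against $\rho e_1\one_{E\cap\cI}$, and let $w=\one_\cI p$. On $[0,\theta]$, $p$ does not depend on $\rho$. Hence \eqref{window} gives
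\[
Q_{\theta'}(p)\ge(\delta'-c\sqrt\kappa)\|w\|^2-c'(1+\|w\|),
\]
with $c'$ independent of $\rho$. Since $\|w\|^2\ge\rho^2\mu(E\cap\cI)$, taking $\kappa$ small and $\rho$ large contradicts Lemma \ref{lem:credit}.
\end{proof}

\begin{remark}
Finiteness for $\lambda=0$ alone is not enough. If all coefficients vanish, then $V_1=0$ and $\hR=0$. Less trivially, a deterministic game can have a saddle point although its Riccati solution blows up \cite{Bernhard}.
\end{remark}

\subsection{The optimal feedback control-strategy pair}

Under \eqref{sign}, the candidate pair is
\begin{equation}\label{pair}
\left\{
\begin{aligned}
u_1^*&=\Theta_1X=-\tR_{11}^{-1}\big(\hC_1-\hR_{12}\hR_{22}^{-1}\hC_2\big)X,\\
\beta_2^*(u_1)&=-\hR_{22}^{-1}\big(\hR_{21}u_1+\hC_2X\big).
\end{aligned}
\right.
\end{equation}
With $v=u-\Theta X$, the two lines say $v_1=0$ and $\tilde v_2=0$, respectively. Used together, they generate $\bar u^{0,x}$. A feedback is called \emph{admissible} if it produces a square integrable control against every square integrable control of the opponent.

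\begin{definition}
A stabilizing solution is \emph{piecewise convex} if there are a grid $(\tau_k)$ and $\delta>0$ such that
\begin{equation}\label{pc}
Q_\theta(0,w_2)\ge\delta\|w_2\|^2
\end{equation}
for every $k$, every stopping time $\theta\in[\tau_{k-1},\tau_k]$ and every $w_2\in\U_2$ supported on $(\tau_{k-1},\theta]$.
\end{definition}

\begin{theorem}[Solution for the LQ game]\label{thm:pair}
Condition \CS1 holds if and only if \eqref{sre} has a stabilizing solution that satisfies \eqref{sign} and is piecewise convex. In that case $\beta_2^*\in\mathcal A_2$ for every $x$, and
\[
\underline V_1^0(x)=V_1(x)=\max_{u_1\in\U_1}J(x;u_1,\beta_2^*(u_1))=\E[x^\top P(0)x].
\]
The maximum is attained only at $u_1=\bar u_1^{0,x}$.
\end{theorem}

\begin{proof}
\textbf{Step 1: necessity.} Assume \CS1. Theorems \ref{thm:exist} and \ref{thm:value} give a stabilizing solution with \eqref{sign}. By Lemma \ref{lem:basic}(b), there are $\delta,c_0>0$ and a step strategy $\psi$, with grid $(\tau_k)$, whose plays satisfy $J(0;u)\ge\delta\|u\|^2-c_0$.

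Take $k,\theta,w_2$ as in \eqref{pc}. Let Player 2 use $\rho w_2$ on $[0,\theta]$ and switch to $\beta^{\theta,0}$ at $\theta$. This strategy has a common play $u$ with $\psi$. Since $u_2=0$ on $[0,\tau_{k-1}]$, we have $u_1=\psi(0)$ on $[0,\theta]$. By \eqref{split} and \eqref{up},
\[
\delta\rho^2\|w_2\|^2-c_0\le J(0;u)\le Q_\theta(\psi(0),\rho w_2)+1-Q_\theta(0,\beta(0)).
\]
Divide by $\rho^2$ and let $\rho\to\infty$ to obtain \eqref{pc}.

In the remaining steps, we assume that a solution with the stated properties exists.

\textbf{Step 2: admissibility.} Let $u$ be progressive and almost surely square integrable in time, with state $X$. We claim that
\begin{equation}\label{adm}
u_1\in\U_1\quad\text{and}\quad\hR[u-\Theta X]\le0\qquad\Longrightarrow\qquad u_2\in\U_2 .
\end{equation}
Suppose inductively that $u'=(u_1,\one_{[0,\tau_{k-1}]}u_2)\in\U$. Let $X'$ be its state, and put $r=u'-\Theta X'\in\U$. Take a stopping time $\theta\in[\tau_{k-1},\tau_k]$ such that $w_2=\one_{(\tau_{k-1},\theta]}u_2\in\U_2$. On $(\tau_{k-1},\theta]$ we have $u-\Theta X=r+\cT(0,w_2)$. Integrating over this interval and using \eqref{pc},
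\[
0\ge\delta\|w_2\|^2-c\|r\|\|w_2\|-c\|r\|^2 .
\]
So $\|w_2\|$ is bounded independently of $\theta$. Letting $\theta\uparrow\tau_k$ completes the induction.

Under $\beta_2^*$, we have $\hR[v]=v_1^\top\tR_{11}v_1\le0$. Hence \eqref{adm} shows that $\beta_2^*$ maps $\U_1$ into $\U_2$. It is nonanticipative by uniqueness for linear SDEs.

\textbf{Step 3: the upper bound.} For a play of $\beta_2^*$, $|v|\le c|v_1|$. By \eqref{square} and \eqref{schur},
\begin{equation}\label{ub}
J(x;u)\le\E[x^\top P(0)x]-c^{-1}\|u-\Theta X\|^2 .
\end{equation}

\textbf{Step 4: the lower bound.} On $(\tau_{k-1},\tau_k]$, let Player 1 use the first component of $\bar u^{\tau_{k-1},X(\tau_{k-1})}$. By induction on $k$, this defines a step strategy. On the $k$th interval, $u=\bar u^{\tau_{k-1},X(\tau_{k-1})}+(0,w_2^k)$ with $w_2^k$ supported there, and so $u-\Theta X=\cT(0,w_2^k)$. By \eqref{square} and \eqref{pc},
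\begin{equation}\label{lb}
J(x;u)-\E[x^\top P(0)x]\ge\delta\sum_k\|w_2^k\|^2\ge c^{-1}\|u-\Theta X\|^2 .
\end{equation}

For $x=0$, $\|u\|\le\|\cT^{-1}\|\,\|u-\Theta X\|$. Hence \eqref{ub} and \eqref{lb} prove \CS1. Together with Lemma \ref{lem:basic}(a), they also give the stated equalities. Finally, \eqref{ub} forces $u=\Theta X$ at a maximizer.
\end{proof}

\begin{corollary}\label{cor:both}
Under \CF1 and \CF2, the game has a value, $V_1=V_2$, and $\hR_{11}\le-\delta I$, $\hR_{22}\ge\delta I$ for some $\delta>0$. Under \CS1 and \CS2, the feedback control and the feedback strategy in \eqref{pair} are both admissible and form an optimal pair. The same holds for the mirror pair.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:unique}, Theorem \ref{thm:value} and its mirror version concern the same solution. This gives the first assertion. For the second, only the feedback controls are not covered by Theorem \ref{thm:pair}. If $u_2=\Theta_2X$, then $\hR[v]=v_1^\top\hR_{11}v_1\le0$, and \eqref{adm} applies. The mirror version of \eqref{adm} treats $u_1=\Theta_1X$.
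\end{proof}

\begin{corollary}\label{cor:bounded}
If \eqref{sre} has a solution with \eqref{sign} and a bounded gain, then \CS1 holds. If $D_j=0$ for all $j$, then \CF1, \CS1 and the existence of a solution with \eqref{sign} are equivalent.
\end{corollary}

\begin{proof}
A solution with a bounded gain is stabilizing, and every sufficiently short deterministic interval is a $\kappa$-window. For small $\kappa$, \eqref{window} and \eqref{sign} give \eqref{pc}. If all $D_j$ vanish, the gain $-R^{-1}(B^\top P+S)$ of any solution is bounded.
\end{proof}

\section{The game with non-Markovian regime switching}\label{sec:RS}

Let $\alpha$ be a Markov chain on $\mathcal M=\{1,\dots,l\}$, independent of $W$, with generator $(q_{ik})$. Let $\mathbb F$ be the augmented filtration of $(W,\alpha)$. Suppose that the coefficients have the form $A(t,\alpha_t),\dots,R(t,\alpha_t)$ and $G(\alpha_T)$. For each fixed regime, they are $\mathbb F^W$-progressive and $\F_T^W$-measurable, respectively. The matrix-valued version of the SRE of \cite{ZX} is
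\begin{equation}\label{system}
\left\{
\begin{aligned}
\dd P(t,i)&=-\Big[\big(\mathcal L-\hC^\top\hR^{-1}\hC\big)(t,i)+\sum_{k\in\mathcal M}q_{ik}P(t,k)\Big]\dd t+\Lambda_j(t,i)\dd W_j,\\
P(T,i)&=G(i),\qquad i\in\mathcal M .
\end{aligned}
\right.
\end{equation}
If $\mathbb F^W$-adapted processes solve \eqref{system}, then by It\^o's formula $P(t,\alpha_t)$ and $\Lambda(t,\alpha_t)$ satisfy \eqref{sre}, with $M$ the compensated jump part. We call a solution of \eqref{system} \emph{stabilizing} if this gives a stabilizing solution of \eqref{sre} for every initial regime.

\begin{theorem}[Solvability of \eqref{system}]\label{thm:RS}
Suppose that \CF1 holds for every initial regime. Then \eqref{system} has a unique stabilizing solution. For each $i\in\mathcal M$, $P(\cdot,i)$ is bounded, $\Lambda(\cdot,i)\in\BMO$, \eqref{sign} holds, and Player 1's value from $(x,i)$ is $x^\top P(0,i)x$.
\end{theorem}

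\begin{proof}
Let $\alpha_0$ be uniformly distributed. Strategies act separately on the events $\{\alpha_0=i\}\in\F_0$. The values of this game are therefore averages over the initial regimes, and \CF1 holds for it. Let $P$ be its stabilizing solution.

\textbf{Step 1.} Fix $t$, and put $\mathcal G_s=\F_s^W\vee\sigma(\alpha_r:t\le r\le s)$ for $s\ge t$. By independence and the Markov property, $\mathbb G$-martingales are $\mathbb F$-martingales. For deterministic $\xi$ and $\mathbb G$-progressive $u\in\U^t$, the state and adjoint equations can therefore be solved in $\mathbb G$, and $g$ is $\mathbb G$-progressive.

Thus $\cH_t$ preserves the closed subspace of $\mathbb G$-progressive controls. By self-adjointness, so does $\cH_t^{-1}$. The stationary solution from $(t,\xi)$ is then $\mathbb G$-adapted. Hence $P(t)\xi=Y(t)$ is $\F_t^W\vee\sigma(\alpha_t)$-measurable.

\textbf{Step 2.} The event $\Omega_i=\{\alpha_t=i\text{ for all }t\le T\}$ has positive probability and is independent of $W$. Under $\mathbb P(\cdot\,|\,\Omega_i)$, the process $P$ is still a semimartingale, and $\mathbb F$ reduces to $\mathbb F^W$. So $P$ agrees on $\Omega_i$ with a bounded $\mathbb F^W$-semimartingale $P(\cdot,i)$. By Step 1, independence and right continuity, $P(t)=P(t,\alpha_t)$ for all $t$.

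By martingale representation, $\dd P(t,i)=\dd F(t,i)+\Lambda_j(t,i)\dd W_j$, with $F(\cdot,i)$ predictable and of finite variation. By independence, $F(\cdot,i)$ has no jumps in common with $\alpha$. The process $P(t,\alpha_t)$ thus has Brownian integrand $\Lambda(t,\alpha_t)$ and predictable finite variation part
\[
\dd F(t,\alpha_{t-})+\sum_{k\in\mathcal M}q_{\alpha_tk}P(t,k)\dd t .
\]
Compare this with \eqref{sre} on $\Omega_i$. By independence, we obtain \eqref{system}, and \eqref{sign} in regime $i$. For an $\mathbb F^W$-stopping time $\tau$, the BMO bound of $\Lambda(t,\alpha_t)$ gives
\[
\mathbb P(\Omega_i)\,\E\Big[\int_\tau^T|\Lambda(t,i)|^2\dd t\,\Big|\,\F^W_\tau\Big]\le c .
\]
Restricted to $\{\alpha_0=i\}$, the solution is stabilizing for the game started in regime $i$. Lemma \ref{lem:unique} and Theorem \ref{thm:value} finish the proof.
\end{proof}

\begin{remark}[Inhomogeneous systems]\label{rem:inhom}
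Add bounded terms $b\dd t+\sigma_j\dd W_j$ of the same regime switching form to \eqref{state}. The extended state $(X,1)\in\R^{n+1}$ solves a homogeneous equation, and its payoff from the zero state is the original $J(0;\cdot)$. So our conditions are unaffected and all the results apply. The solution of the extended SRE has the form $\big(\begin{smallmatrix}P&\varphi\\ \varphi^\top&\chi\end{smallmatrix}\big)$. Let $\Delta$ be the Brownian integrand of $\varphi$, and put $\hat\sigma=B^\top\varphi+D_j^\top(P\sigma_j+\Delta_j)$. Reading off the blocks, $\varphi$ solves the linear BSDE with terminal value $0$ and generator
\[
A^\top\varphi+Pb+C_j^\top(P\sigma_j+\Delta_j)+\Lambda_j\sigma_j-\hC^\top\hR^{-1}\hat\sigma+\sum_{k\in\mathcal M}q_{ik}\varphi(t,k).
\]
The value from $(x,i)$ is
\[
x^\top P(0,i)x+2\varphi(0,i)^\top x+\E\int_0^T\big(\sigma_j^\top P\sigma_j+2\varphi^\top b+2\Delta_j^\top\sigma_j-\hat\sigma^\top\hR^{-1}\hat\sigma\big)(t,\alpha_t)\dd t .
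\]
In \eqref{pair}, $\hC_kX$ is replaced by $\hC_kX+\hat\sigma_k$.
\end{remark}

We now recover the theorem of \cite{ZX}. Let $n=1$ and $S=0$, and write $B=(B_1,B_2)$ and $D_j=(D_{j,1},D_{j,2})$. Suppose that positive constants $\overline K,\overline G,c_1,c_2,c_3,\epsilon,\bar\epsilon$ satisfy, for $k=1,2$,
\begin{equation}\label{ZXa}
\begin{gathered}
|K|\le\overline K,\quad|G|\le\overline G,\quad2A+C_jC_j\le c_1,\quad D_{j,k}^\top D_{j,k}\le c_2I,\quad|B_k+C_jD_{j,k}|^2\le c_3,\\
R_{11}\le-(\epsilon+\bar\epsilon c_2)I,\qquad R_{22}\ge(\epsilon+\bar\epsilon c_2)I,\qquad h(0)\le\bar\epsilon,
\end{gathered}
\end{equation}
where $h'=-c_1h-\overline K-2c_3\bar\epsilon^2/\epsilon$ and $h(T)=\overline G$. The function $h$ is the barrier used in \cite{ZX}. Assumption 2 of that paper is a special case of \eqref{ZXa}: there $c_1$ is replaced by $l$ times a positive bound for $2A+C_jC_j+\max_{i,k}q_{ik}$, and $\epsilon,\bar\epsilon$ are chosen so that $h(0)=\bar\epsilon$. Its Assumptions 1 and 3 are not needed below.

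\begin{corollary}\label{cor:ZX}
Let $n=1$ and $S=0$. Under \eqref{ZXa}, \CS1 and \CS2 hold for every initial regime. The stabilizing solution is the only solution of \eqref{system} with $|P|\le\bar\epsilon$ and square integrable $\Lambda$.
\end{corollary}

\begin{proof}
Let $J'$ be the payoff on $[t,\theta]$ with an $\F_\theta$-measurable terminal weight of modulus at most $h(\theta)$. Apply It\^o's formula to $hX^2$, and use $0\le h\le\bar\epsilon$ together with
\[
2\bar\epsilon\sqrt{c_3}\,|X||u_k|\le\frac{2c_3\bar\epsilon^2}{\epsilon}X^2+\frac\epsilon2|u_k|^2 .
\]
For controls supported on $(t,\theta]$, this gives
\begin{equation}\label{ZXb}
J'(\xi;u_1,0)\le h(t)\E\xi^2-\frac\epsilon2\|u_1\|^2,\qquad
J'(\xi;0,u_2)\ge-h(t)\E\xi^2+\frac\epsilon2\|u_2\|^2 .
\end{equation}
So UCC holds, and Remark \ref{rem:ucc} gives \CS1 and \CS2. The critical point $\bar u^{t,\xi}$ of the concave-convex payoff is a saddle point. Hence \eqref{ZXb} yields $|P|\le h\le\bar\epsilon$.

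Conversely, take any solution with $|P|\le\bar\epsilon$, and evaluate it along $\alpha$. Then $\hR_{11}\le-\epsilon I$ and $\hR_{22}\ge\epsilon I$. So $\hR^{-1}$ is bounded and, as observed in \cite{ZX},
\[
|\hC^\top\hR^{-1}\hC|\le\max_k|\hC_k|^2/\epsilon\le2(c_3\bar\epsilon^2+c_2|\Lambda|^2)/\epsilon .
\]
It\^o's formula for $e^{\rho P}$, with $\rho$ large, shows that $\Lambda\in\BMO$. With $a=2A+C_jC_j$, the drifts of $h\pm P$ are at most $-a(h\pm P)+c(1+|\Lambda|)|\Lambda|$. The last term is removed by a change of measure, since the stochastic exponential of a continuous BMO martingale is uniformly integrable \cite[Theorem 2.3]{Kazamaki}. Under the respective new measures, $e^{\int_0^\cdot a\,\mathrm ds}(h\pm P)$ are bounded supermartingales with nonnegative terminal values. Thus $|P|\le h$.

Now let $v\in\U$ and $u=\Theta X+v$ with $x=0$. Take a stopping time $\theta$ such that $w=\one_{[0,\theta]}u\in\U$. By \eqref{ZXb} with terminal weight $P(\theta)$, and by \eqref{square},
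\[
\frac\epsilon2\|w\|^2\le Q_\theta(0,w_2)-Q_\theta(w_1,0)
=\E\int_0^\theta v^\top\hR\,\cT(-w_1,w_2)\dd t\le c\|v\|\|w\| .
\]
Letting $\theta\uparrow T$ gives $u\in\U$. The solution is therefore stabilizing, and Lemma \ref{lem:unique} applies.
\end{proof}

Together with Corollary \ref{cor:both} and Remark \ref{rem:inhom}, this gives the existence, uniqueness and optimality theorems of \cite[Section 3]{ZX}.

\section{Application to games without convexity-concavity}\label{sec:ex}

Let $n=d=m_1=m_2=1$ and $\mathbb F=\mathbb F^W$. Given a bounded martingale $P=\int_0^\cdot\Lambda\dd W$, consider the game
\[
\dd X=(u_1+u_2)\dd W,\qquad\ell(X,u)=u_2^2-u_1^2-P(u_1+u_2)^2,\qquad G=P(T).
\]
Here $\Lambda\in\BMO$, $\hR=\operatorname{diag}(-1,1)$ and $\hC=(\Lambda,\Lambda)^\top$. So $(P,\Lambda,0)$ solves \eqref{sre} and satisfies the sign conditions of both players. Its gain is $\Theta=(\Lambda,-\Lambda)^\top$. The solution is stabilizing by \eqref{bmo}, because $u=\Theta X+v$ gives $\dd X=(v_1+v_2)\dd W$. With $z=u_1+u_2$, \eqref{square} reads
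\begin{equation}\label{exJ}
J(x;u)=\E\int_0^T\big[(u_2+\Lambda X)^2-(u_1-\Lambda X)^2\big]\dd t=\E\int_0^T(z^2+2\Lambda Xz-2u_1z)\dd t .
\end{equation}
If $\tau$ is the exit time of a Brownian motion $W$ on $[0,\infty)$ from $(-4,1)$, then
\begin{equation}\label{exit}
\E\tau=4,\qquad\E\int_0^\tau(1+2W)\dd t=\E\big[W(\tau)^2+\tfrac23W(\tau)^3\big]=-4 .
\end{equation}

\subsection{A solvable game that is neither convex nor concave}\label{sec:ex1}

Let $P$ be $W$ stopped on leaving $(-4,4)$. The gain is bounded, so \CS1 and \CS2 hold by Corollary \ref{cor:bounded}.

By \eqref{exJ} and \eqref{exit}, $J(0;0,\one_{[0,\tau]})\to-4$ as $T\to\infty$. In the same way, $J(0;\one_{[0,\tau']},0)\to4$, where $\tau'$ is the exit time from $(-1,4)$. For large $T$, the payoff is thus neither convex in $u_2$ nor concave in $u_1$. By Lemma \ref{lem:basic}(b), all these properties persist under small random perturbations of the coefficients, for which no explicit solution need be available.

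\subsection{A closed-loop saddle point with an infinite value}\label{sec:ex2}

The process $\int_0^t(T-s)^{-1/2}\dd W$, $t<T$, is a Brownian motion run with a clock that tends to infinity. We let $P$ follow it in rounds. A round starts with $P=0$ and ends when $P$ reaches a point $y\in\{-4,1\}$. We then wait until $P$ reaches $0$ or $2y$, each of which has conditional probability $1/2$. At $0$ the next round starts, and at $2y$ the process is frozen.

Freezing occurs before $T$ almost surely, and $P$ is a martingale with values in $[-8,2]$. Let $\cI_k=(\sigma_k,\tau_k]$ be the $k$th round, taken to be empty if it does not occur.

\begin{theorem}\label{thm:counter}
In this game, the feedbacks $u_1=\Lambda X$ and $u_2=-\Lambda X$ are admissible. The first guarantees $J\ge0$ and the second guarantees $J\le0$ against every control of the opponent. Nevertheless, $V_1(x)=-\infty$ for all $x$.
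\end{theorem}

\begin{proof}
If one player uses his feedback and the other uses a square integrable control $f$, then $\dd X=(s\Lambda X+f)\dd W$ with $s=\pm1$. The drift of $e^{-2sP}X^2$ is
\[
e^{-2sP}\big(f^2-2s\Lambda Xf-\Lambda^2X^2\big)\le e^{-2sP}\big(3f^2-\tfrac12\Lambda^2X^2\big).
\]
Since $P$ is bounded, localization gives $\|\Lambda X\|<\infty$. The two guarantees follow from \eqref{exJ}.

Fix $\rho>0$, and let Player 2 use $u_2=-u_1+z$ with $z=\sum_ka_k\Lambda\one_{\cI_k}$. The amplitudes are $\F_{\sigma_k}$-measurable and are chosen as follows. We take $|a_1|=\rho$. If round $k+1$ occurs, we take $a_{k+1}^2=2\int_{\cI_k}u_1^2\dd t$, and otherwise $a_{k+1}=0$. The sign of $a_k$ is chosen so that $a_kX(\sigma_k)\le0$.

Put $\Gamma=\sum_k\E a_k^2$. Each round is followed by another with conditional probability $1/2$. Together with \eqref{exit}, this gives
\[
\Gamma=\rho^2+\sum_k\E\int_{\cI_k}u_1^2\dd t<\infty,\qquad\|z\|^2=4\Gamma .
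\]
The rule is nonanticipative, so it is a strategy. On $\cI_k$ we have $X=X(\sigma_k)+a_kP$. By \eqref{exit} and the choice of sign,
\[
\E\int_{\cI_k}(z^2+2\Lambda Xz)\dd t\le\E\Big[a_k^2\int_{\cI_k}(1+2P)\Lambda^2\dd t\Big]=-4\E a_k^2 .
\]
On the rounds, $-2u_1z\le\frac12z^2+2u_1^2$. Hence \eqref{exJ} gives
\[
J(x;u)\le-4\Gamma+2\Gamma+2(\Gamma-\rho^2)=-2\rho^2\qquad\text{for every }u_1\in\U_1 .
\]
Let $\rho\to\infty$.
\end{proof}

The two assertions are compatible because Player 1's feedback has no square integrable common play with this strategy. The example shows that piecewise convexity cannot be omitted from Theorem \ref{thm:pair}. With random coefficients, completing the square does not by itself identify the Elliott--Kalton value, even when both feedbacks are admissible.

\section{Conclusion}\label{sec:con}

For unconstrained zero-sum LQ games with bounded random coefficients, in any dimension, robust finiteness of one player's value gives a unique stabilizing solution of the indefinite SRE and a formula for that value. The version of this condition with step strategies has an exact description in terms of the SRE, and it gives an admissible optimal feedback strategy.

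Three questions are not settled here. (1) Under \CF1 alone, we have not proved that the feedback strategy in \eqref{pair} is admissible when the gain is unbounded. (2) Games whose value is finite, but not robustly so, call for a weaker notion of solution. (3) Our modifications of strategies use the linear structure of the control spaces, so they do not cover the cone constraints of \cite{ZX,TLX}.

\begin{thebibliography}{99}

\bibitem{Bernhard}
P. Bernhard, {\it Linear-quadratic, two-person, zero-sum differential games: Necessary and sufficient conditions}, J. Optim. Theory Appl., \textbf{27} (1979), pp.~51--69.

\bibitem{BCR}
R. Buckdahn, P. Cardaliaguet and C. Rainer, {\it Nash equilibrium payoffs for nonzero-sum stochastic differential games}, SIAM J. Control Optim., \textbf{43} (2004), pp.~624--642.

\bibitem{BL}
R. Buckdahn and J. Li, {\it Stochastic differential games and viscosity solutions of Hamilton-Jacobi-Bellman-Isaacs equations}, SIAM J. Control Optim., \textbf{47} (2008), pp.~444--475.

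\bibitem{DWXZ}
K. Ding, J. Wen, J. Xiong and X. Zhang, {\it Stochastic Riccati equations with jumps for indefinite linear-quadratic control: A stochastic value-flow approach}, (2026), arXiv:2605.13204.

\bibitem{EPQ}
N. El Karoui, S. Peng and M. C. Quenez, {\it Backward stochastic differential equations in finance}, Math. Finance, \textbf{7} (1997), pp.~1--71.

\bibitem{EK}
R. J. Elliott and N. J. Kalton, {\it The existence of value in differential games}, Mem. Amer. Math. Soc., No. 126, 1972.

\bibitem{FS}
W. H. Fleming and P. E. Souganidis, {\it On the existence of value functions of two-player, zero-sum stochastic differential games}, Indiana Univ. Math. J., \textbf{38} (1989), pp.~293--314.

\bibitem{Friedman}
A. Friedman, {\it Differential games}, Wiley, New York, 1971.

\bibitem{HSX}
Y. Hu, X. Shi and Z. Q. Xu, {\it Constrained stochastic LQ control with regime switching and application to portfolio selection}, Ann. Appl. Probab., \textbf{32} (2022), pp.~426--460.

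\bibitem{Isaacs}
R. Isaacs, {\it Differential games}, Wiley, New York, 1965.

\bibitem{Jackson}
J. Jackson, {\it The reverse H\"older inequality for matrix-valued stochastic exponentials and applications to quadratic BSDE systems}, (2022), arXiv:2202.13886.

\bibitem{Kazamaki}
N. Kazamaki, {\it Continuous exponential martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.

\bibitem{MY}
L. Mou and J. Yong, {\it Two-person zero-sum linear quadratic stochastic differential games by a Hilbert space method}, J. Ind. Manag. Optim., \textbf{2} (2006), pp.~95--117.

\bibitem{Protter}
P. Protter, {\it Stochastic integration and differential equations}, 2nd ed., Springer, 2005.

\bibitem{Sun}
J. Sun, {\it Two-person zero-sum stochastic linear-quadratic differential games}, SIAM J. Control Optim., \textbf{59} (2021), pp.~1804--1829.

\bibitem{SWW}
J. Sun, H. Wang and J. Wen, {\it Zero-sum Stackelberg stochastic linear-quadratic differential games}, (2021), arXiv:2109.14893.

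\bibitem{SXY}
J. Sun, J. Xiong and J. Yong, {\it Indefinite stochastic linear-quadratic optimal control problems with random coefficients: Closed-loop representation of open-loop optimal controls}, Ann. Appl. Probab., \textbf{31} (2021), pp.~460--499.

\bibitem{SY}
J. Sun and J. Yong, {\it Linear quadratic stochastic differential games: Open-loop and closed-loop saddle points}, SIAM J. Control Optim., \textbf{52} (2014), pp.~4082--4121.

\bibitem{Tang}
S. Tang, {\it General linear quadratic optimal stochastic control problems with random coefficients: Linear stochastic Hamilton systems and backward stochastic Riccati equations}, SIAM J. Control Optim., \textbf{42} (2003), pp.~53--75.

\bibitem{TLX}
Y. Tang, X. Li and J. Xiong, {\it Constrained zero-sum stochastic linear-quadratic differential game for jump-diffusion systems with random coefficients}, (2026), arXiv:2603.07428.

\bibitem{WLXZ}
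J. Wen, X. Li, J. Xiong and X. Zhang, {\it Stochastic linear-quadratic optimal control problems with random coefficients and Markovian regime switching system}, SIAM J. Control Optim., \textbf{61} (2023), pp.~949--979.

\bibitem{WLZ}
F. Wu, X. Li and X. Zhang, {\it Open-loop and closed-loop solvabilities for zero-sum stochastic linear quadratic differential games of Markovian regime switching system}, (2024), arXiv:2409.01973.

\bibitem{Yu}
Z. Yu, {\it An optimal feedback control-strategy pair for zero-sum linear-quadratic stochastic differential game: The Riccati equation approach}, SIAM J. Control Optim., \textbf{53} (2015), pp.~2141--2167.

\bibitem{ZX}
P. Zhang and Z. Q. Xu, {\it Multidimensional indefinite stochastic Riccati equations and zero-sum stochastic linear-quadratic differential games with non-Markovian regime switching}, (2023), arXiv:2309.05003.

\end{thebibliography}
\end{document}
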